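# Two Heads Are Not Enough: The Training Cost of Robustness via Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Palumbo et al. (2024) combine transduction and rejection into a defense that is sound when the data have margin $2/3$ of the attack budget. It is guaranteed to return a classifier only when the margin is twice the budget. We determine how far this gap can be closed.

Suppose the margin is any fixed fraction $r<1$ of the budget. Then, under every norm in sufficiently high dimension, beating random guessing on classes of VC dimension $d$ requires training $\Omega(2^d)$ models. This holds for all sample sizes, even if each training run exactly minimizes an arbitrary objective that depends on the test batch and on all earlier models. The bound is tight for $1/2\le r<1$. At $r=1$, one training run with private randomness suffices and rejection is unnecessary. In the worst case, therefore, rejection tolerates no smaller a margin than transduction alone, unless exponentially many models are trained.

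## 1 Introduction

Transduction lets a learner see the unlabeled test batch before it predicts. Rejection lets it decline to label inputs that have been perturbed. Both have been proposed as ways to weaken the assumptions needed for adversarial robustness (Goldwasser et al., 2020; Montasser et al., 2022; Tramèr, 2022).

Normalize the attack budget to $1$. Say that the data have *margin* $r$ if some hypothesis is correct throughout the radius-$r$ ball around almost every example. Palumbo et al. (2024) train a hypothesis using the test batch and reject inputs near its decision boundary. At margin $2/3$ their learner is *sound*: anything it returns has small error. They prove *completeness*, meaning that it does return something, at margin $2$.

Could a better objective, a better rejection rule, or a few more rounds of training give completeness at margin $2/3$? We show that none of these can. The completeness condition can be lowered from $2$ to $1$, but any further improvement takes exponentially many training runs.

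**Table 1. Realizable guarantees** for VC dimension $d$, with $n$ training and $n$ test examples.

| Result | Margin | Training runs | Error |
|---|---|---|---|
| Montasser et al. (2022) | $2$ | $1$ | $O(d\log n/n)$ |
| Palumbo et al. (2024) | $2/3$ sound, $2$ complete | $O(1)$ | $O(d\log n/n)$ |
| Goldwasser et al. (2020) | $1$ | $\mathrm{poly}(n)$ | $\tilde O(\sqrt{d/n})$ |
| Montasser (2026) with Tramèr (2022) | $1/2$ | $O(2^d+\log n)$ | $O((d+\log n)/n)$ |
| Proposition 5.1 (private coins) | $1$ | $1$ | $O(d\log n/n)$ |
| **Theorem 4.1 (lower bound)** | **any $r<1$** | **at most $c_r2^d$** | **at least $1/2-\delta$** |

The lower bound is our main contribution. The matching upper bounds follow quickly from recent work on bagging.

Sections 2 and 3 give the background and the model. Section 4 states the lower bound and outlines its proof, and Section 5 gives the matching defenses. Appendix A contains the full proof.

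## 2 Related Work

Montasser et al. (2019) showed that inductive robust learning can require improper predictors. Ashtiani et al. (2025) showed that this remains so when the margin exceeds the budget. Montasser (2026) and Hanneke and Shaeiri (2026) obtained sample complexity linear in $d$ by bagging robust empirical risk minimizers (RERMs). Combined with the reduction of Tramèr (2022), these results settle the statistical question at margin $1/2$. What remains is the amount of training required.

The closest lower bound is Theorem 2 of Montasser (2026). For a specially constructed perturbation map, it shows that an inductive learner without rejection needs $2^{d+1}-1$ RERM calls. We borrow from it the idea of keeping the VC dimension logarithmic by letting only a few hypotheses dissent at each point.

That lower bound does not survive transduction: its instances are learnable with one call, by the argument of Proposition 5.1. Our constant is worse, but our bound allows transduction, rejection and arbitrary objectives, and it holds for every norm.

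Two of our tools have classical origins. Lemma A.1 is an adaptive form of the sampling lemma of Gärtner and Welzl (2001). Lemma A.2 uses the product structure of transcripts, as do lower bounds for set disjointness (Razborov, 1992).

## 3 Preliminaries

Fix a norm on $\mathbb R^D$ and let $B(x,r)$ denote the closed ball. For a class $\mathcal H\subseteq\{\pm1\}^{\mathbb R^D}$ and a distribution $\mathcal P$, put
$$\mathrm{OPT}_r=\inf_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal P}[\exists v\in B(x,r):h(v)\ne y].$$
This is $\mathrm{OPT}_{\mathcal U^r}$ in the notation of Palumbo et al. The dual VC dimension $\mathrm{VC}^*(\mathcal H)$ is the largest number of hypotheses on which points realize every label pattern. It is less than $2^{\mathrm{VC}(\mathcal H)+1}$ (Assouad, 1983). For the upper bounds we make the usual measurability assumptions.

**Transduction and rejection.** The learner receives $n$ labeled examples from $\mathcal P$. An attacker takes $m$ further examples $(\tilde x_i,\tilde y_i)$ and hands the learner points $\tilde z_i\in B(\tilde x_i,1)$. The learner outputs $o_i\in\{\pm1,\perp\}$ for each of them. Its error is
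$$\frac1m\sum_{i=1}^m\mathbf 1\{o_i=-\tilde y_i\ \text{ or }\ (o_i=\perp\text{ and }\tilde z_i=\tilde x_i)\}.$$
The *risk* is the expected error under the worst attack. Attacks may depend on everything except the learner's coins. A lower bound on this risk also applies to guarantees that must hold for all perturbations simultaneously.

**Training calls.** In one *call*, the learner submits any real-valued objective on classifiers. It receives a minimizer in $\mathcal H$ as a complete function, with ties broken by a fixed public well-ordering. Minimizers exist in every case we consider.

A *$q$-call learner* accesses $\mathcal H$ only through at most $q$ adaptive calls. Its other computation is unlimited, and its outputs need not come from any hypothesis. A single call can perform RERM, add a penalty for instability on the test batch, or search for a hypothesis with any specified property.

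## 4 Theoretical Analysis

**Theorem 4.1.** *For every $r\in(0,1)$ there is a constant $C=C(r)$ with the following property. Let $q,n,m\ge1$, let $\delta\in(0,1/2)$, and put $s=(n+m)^2/\delta$. Fix any norm on $\mathbb R^D$, where $D\ge Cqs^2\log(qs)$. For every randomized $q$-call learner there are a finite class $\mathcal H$ and a distribution $\mathcal P$ with*
$$\mathrm{VC}(\mathcal H)\le\log_2q+C,\qquad \mathrm{VC}^*(\mathcal H)\le Cq,\qquad \mathrm{OPT}_r=0,$$
*on which the learner has risk at least $1/2-\delta$. The attack does not look at the training sample.*

The value $1/2$ is optimal, since random guessing attains it. The theorem also limits every procedure that achieves soundness by sometimes giving up.

**Corollary 4.2.** *In the setting of Theorem 4.1, consider a $q$-call procedure that may declare failure. Suppose that $\mathbb E[\mathrm{error}\cdot\mathbf 1\{\text{no failure}\}]\le\eta$ under every attack, whenever $\mathrm{OPT}_r=0$ and $\mathrm{VC}(\mathcal H)\le\log_2q+C$. Then on some such instance, some attack makes it fail with probability at least $1-2\eta-2\delta$.*

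*Proof.* Replace failure by random guessing. The expected error is then at most $\eta+\Pr[\text{failure}]/2$. Apply Theorem 4.1. ∎

Take $r=2/3$, $m=n$ and $\delta=1/n$. Any procedure with the soundness guarantee of Palumbo et al. and a constant number of calls then fails with probability $1-O(\log n/n)$ on some class of constant VC dimension.

Together with Section 5, the theorem determines the cost of every margin.

**Corollary 4.3.** *Fix $r>0$ and $\alpha\in(0,1/2)$. Suppose we require risk at most $\alpha$ whenever $\mathrm{VC}(\mathcal H)\le d$ and $\mathrm{OPT}_r=0$, with a sample size independent of $D$.*

1. *If $r<1/2$, no learner achieves this.*
2. *If $1/2\le r<1$, then $\Theta(2^d)$ calls are necessary and sufficient.*
3. *If $r\ge1$, one call suffices, without rejection.*

*Proof.* For the first claim, take two equally likely points at distance $1$ with opposite labels, and always move the negative point onto the positive one. Every output is then wrong with probability $1/2$. The other claims follow from Theorem 4.1 and Propositions 5.1 and 5.2. ∎

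The theorem has an inductive consequence too. The transformation in Proposition 5.2 turns an inductive learner for budget $1/2$ into a selective learner for budget $1$. So the $\Omega(\mathrm{VC}^*)$ bound of Montasser (2026) extends to every norm, to arbitrary objectives, and to any margin below twice the budget.

**Proof sketch.** The distribution lives on many distant sites, each carrying one example with a random label. The attacker leaves positive examples alone. It moves each negative example $x$ to a *decoy* $z$ that is distributed exactly like a positive example. The class contains hypotheses that are robustly positive at the decoys. Each possible set of negative test sites has its own decoys, which keeps the VC dimension small.

The learner has two ways to recognize a decoy. The first is to find a revealing hypothesis, such as the target or one built for a different test batch. We prevent this by making hypotheses that carry less information far more numerous. Whatever the objective, its minimizer is then unlikely to be a revealing one.

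The second is to notice that nearly all hypotheses are negative around one particular neighbor $x$ of $z$. We prevent this by giving every hypothesis many random negative balls. Any $q$ hypotheses share a great many such balls near $z$, and $x$ is lost among them. Yet each random ball belongs to only $O(q)$ hypotheses, so the VC dimension is at most $\log_2q+O(1)$.

The assumption $r<1$ enters through the geometry. It allows a point set that is dense at radius $1$ and has bounded overlap at radius $r$.

## 5 Matching Defenses

In this section $d=\mathrm{VC}(\mathcal H)\ge1$ and $n\ge4$. The first defense applies the leave-one-out argument of Montasser (2026) and Hanneke and Shaeiri (2026) to a single subsample.

**Proposition 5.1.** *Some one-call learner that never rejects has risk at most $\mathrm{OPT}_1+O(\sqrt{d/n})$. If $\mathrm{OPT}_1=0$, its risk is $O(d\log n/n)$.*

*Proof.* Let $k=\lceil n/2\rceil$. Choose a uniformly random set $I$ of $k$ among the first $2k-1$ training examples. Predict with their RERM $h_I$ for radius $1$. The attack does not depend on $I$, so the risk is at most
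$$\mathbb E\max_{v\in B(x,1)}\Pr_I[h_I(v)\ne y],\tag{1}$$
where the expectation is over the training sample and a fresh example $(x,y)$.

Now draw $2k$ examples and let $I$ be a uniformly random half. Choose $v_i\in B(x_i,1)$ to maximize $\Pr[h_I(v_i)\ne y_i\mid i\notin I]$. These points do not depend on $I$. By exchangeability, (1) equals the expected error rate of $h_I$ on the pairs $(v_i,y_i)$ with $i\notin I$.

The expected error rate on the pairs inside $I$ is at most $\mathrm{OPT}_1$. The standard VC bound on the difference between two random halves gives the first claim.

If $\mathrm{OPT}_1=0$, there are almost surely no errors inside $I$. There are at most $(2k+1)^d$ error patterns, and a pattern with $t$ errors avoids $I$ with probability at most $2^{-t}$. Hence the expected number of errors is at most $d\log_2(2k+1)+2$. ∎

**Proposition 5.2.** *If $\mathrm{OPT}_{1/2}=0$ and $\beta\in(0,1)$, then $O(\mathrm{VC}^*(\mathcal H)+\log(2/\beta))$ calls suffice for risk $\beta+O((d+\log(1/\beta))/n)$.*

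*Proof.* Theorem 1 of Montasser (2026) applies to any perturbation map and any robustly realizable distribution. With this many RERM calls, it produces a classifier $g$ whose robust risk is $O((d+\log(1/\beta))/n)$ with probability $1-\beta$. Apply it at radius $1/2$.

Following Tramèr (2022), output $g(z)$ if $g$ is constant on $B(z,1/2)$, and reject otherwise. Suppose $g\equiv y$ on $B(x,1/2)$. Then $x$ itself receives the label $y$. For $z\in B(x,1)$, the midpoint of $x$ and $z$ lies in both balls, so $z$ receives $y$ or $\perp$. ∎

### 5.1 The Attack Must Coordinate the Batch

Our attack chooses each perturbation as a function of the whole test batch. This is necessary for an attack that ignores the training sample. Suppose that $m=n$, that $\mathrm{OPT}_{1/2}=0$, and that $\tilde z_i=\phi(\tilde x_i,\tilde y_i)$ for a fixed unknown map $\phi$.

The labeled midpoints $((x+\phi(x,y))/2,\,y)$ are then i.i.d. across both samples. Call $h$ *admissible* if it is robustly correct at radius $1/2$ on the training set. By the double-sample VC bound, with probability $1-1/n$ every admissible $h$ errs on at most $t=O(d\log n)$ test midpoints.

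Make $k$ greedy calls, in the spirit of Goldwasser et al. (2020). Each call finds an admissible $h$ that is constant on $B(\tilde z_i,1/2)$ for as many still unlabeled inputs as possible, and labels those inputs by $h$. At the end, reject the rest.

Each call adds at most $t$ wrong labels. Almost surely one admissible hypothesis covers all unperturbed inputs, so at most $n/k$ of them are rejected. The error is therefore at most $kt/n+1/k$. Thus $O(\sqrt n)$ calls give risk $O(\sqrt{d\log n/n})$ against every pointwise attack.

## 6 Conclusion

With $o(2^d)$ training runs, the smallest margin at which transduction and rejection can learn all classes of VC dimension $d$ is exactly the attack budget. Rejection can halve that margin, at a cost of $\Theta(2^d)$ runs.

One question remains for $1\le r<2$. Proposition 5.1 uses private coins. We do not know whether polynomially many calls can achieve its rate against an attacker who sees those coins.

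## Appendix A. Proof Details

### A.1 Two Lemmas on Minimization

A *code* is a subset of a finite set of *tokens*. Fix a list of codes. A *$q$-call strategy* deterministically and adaptively chooses $q$ total orders on all codes. For each order it receives the least code in the list. Its *transcript* is the sequence of answers.

Let $E$ denote the set of codes that strictly precede the answer in at least one call. Adding codes from outside $E$ to the list does not change the transcript.

**Lemma A.1.** *Suppose the list consists of $K\ge1$ i.i.d. draws from $\mu$, together with other codes independent of them. Then a fresh draw $\xi\sim\mu$ satisfies $\Pr[\xi\in E]\le q/(K+1)$.*

*Proof.* Add $\xi$ to the list. Call one of the $K+1$ draws *critical* if it lies in the set $E$ of the list with that draw removed. The runs with and without a critical draw agree until the first call in which it precedes the answer. At that call, the run on the whole list returns its code, and no other entry has this code. So at most $q$ draws are critical. The claim follows by exchangeability. ∎

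**Lemma A.2.** *Let $\xi_1,\dots,\xi_M$ be independent codes, each containing its tokens independently. For each $j$, let $C_{j,1},\dots,C_{j,N}$ be disjoint sets of tokens with $\Pr[C_{j,b}\subseteq\xi_j]\ge\pi>0$. Let $b^*$ be uniform on $[N]$ and independent of the codes. For any $q$-call strategy, the transcripts on the lists $(\xi_j)_j$ and $(\xi_j\cup C_{j,b^*})_j$ have total variation distance at most*
$$(M/\pi)^{q+1}/\sqrt N.$$

*Proof.* The density of $\xi_j\cup C_{j,b}$ with respect to $\xi_j$ is
$$w_{j,b}(\xi)=\frac{\mathbf 1\{C_{j,b}\subseteq\xi\}}{\Pr[C_{j,b}\subseteq\xi_j]}.$$
The variables $w_{j,b}(\xi_j)$ are mutually independent, have mean $1$, and are at most $1/\pi$.

Record also the index of each answer, taking the least index in a tie. This can only increase the distance. Fix a sequence of $q$ indices, let $I$ be the set of indices in it, and fix the codes $(\xi_j)_{j\in I}$. These data determine all $q$ orders. The event that they form the transcript is therefore either empty or of the form $\{\xi_j\in G_j\text{ for all }j\notin I\}$.

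In the second case, put $a_j=\Pr[\xi_j\in G_j]$ and $a_{j,b}=\mathbb E[w_{j,b}\mathbf 1_{G_j}]$. Both lie in $[0,1]$. For fixed $j$, the functions $w_{j,b}-1$ are orthogonal and have squared norm at most $1/\pi$. Bessel's inequality gives $\sum_b(a_{j,b}-a_j)^2\le1/\pi$, so
$$\frac1N\sum_b|a_{j,b}-a_j|\le(\pi N)^{-1/2}.$$

Put $w_b=\prod_{j\in I}w_{j,b}\le\pi^{-q}$. The two probabilities of this transcript differ by the unplanted probability of $(\xi_j)_{j\in I}$ times
$$\Big|\frac1N\sum_bw_b\prod_{j\notin I}a_{j,b}-\prod_{j\notin I}a_j\Big|\le\frac{M\pi^{-q}}{\sqrt{\pi N}}+\Big|\frac1N\sum_bw_b-1\Big|.$$
The $w_b$ are independent, with mean $1$ and variance at most $\pi^{-q}$. So the last term has expectation at most $(\pi^qN)^{-1/2}$. Sum over the $M^q$ index sequences and divide by two. ∎

### A.2 Geometry

**Lemma A.3.** *For each $r\in(0,1)$ there are positive constants $c,\kappa,T,D_0$ such that every normed space of dimension $D\ge D_0$ contains disjoint, nonempty finite sets $X,Z$ with the following properties.*

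1. *$|X|\le e^{\kappa D}$ and $|Z|\le e^{-cD}|X|$.*
2. *Every $x\in X$ is within distance $1$ of at least $e^{cD}$ points of $Z$.*
3. *Every ball of radius $r$ contains at most $T$ points of $X$ and at most $T$ points of $Z$.*

*Proof.* Choose $r<r_1<r_2<r_3<1$, and then $\rho\ge1$ with $(\rho+1)/r_3<\rho/r_2$. Let $X$ consist of $\lceil(\rho/r_2)^D\rceil$ independent uniform points of $B(0,\rho)$. Let $Z$ consist of $\lceil((\rho+1)/r_3)^D\rceil$ independent uniform points of $B(0,\rho+1)$. Almost surely all these points are distinct. Property 1 holds for small $c$, large $\kappa$ and large $D$.

For $x\in X$, the count $|Z\cap B(x,1)|$ is binomial with mean at least $r_3^{-D}$. It falls below half its mean with probability at most $\exp(-r_3^{-D}/8)$. A union bound over $X$ gives property 2, for small $c$, with probability tending to $1$.

Take an $(r_1-r)$-net of $B(0,\rho+2)$ of size at most $K^D$, where $K=1+2(\rho+2)/(r_1-r)$. Every $r$-ball that meets $X\cup Z$ lies in an $r_1$-ball around a net point. Such a ball contains in expectation at most $2(r_1/r_2)^D$ points of each set. So property 3 fails with probability at most $2K^D\big(2(r_1/r_2)^D\big)^T$. This tends to $0$ if $T$ is an integer with $(r_2/r_1)^T>K$.

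None of these estimates depends on the norm. ∎

### A.3 The Random Instance

**Parameters.** Set
$$W=\lceil2s\rceil,\qquad\lambda=\big(qW(16W)^W\big)^2,\qquad J=\big\lfloor e^{cD/(12(q+1))}\big\rfloor.$$
Then $W>n+m$ and $1/W\le\delta/8$. Since $W\log(4\lambda)=O(s^2\log(qs))$, a large enough $C$ ensures that $D\ge D_0$ and
$$J\ge(4\lambda)^{2W}.\tag{2}$$

**Sites.** For each $x\in X$, fix a set $\Gamma(x)$ of exactly $J$ points of $Z\cap B(x,1)$. Take $W$ translates $(X_u,Z_u)$ of this structure, called *sites*. Place them so far apart that no $r$-ball meets two sites.

**Codes.** Site $u$ has four kinds of token:

- the points of $X_u$;
- the points of $Z_u$;
- the *cuts* $(x,z)$, where $x\in X_u$ and $z\in\Gamma(x)$;
- one *switch* $\sigma_u$.

A code $\xi$ defines a classifier $h_\xi$. Its value at $v$ is given by the first rule that applies.

1. It is $+1$ if $v\in B(z,r)$ for some $u$ and some $z\in\xi\cap Z_u$ with $\sigma_u\in\xi$.
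2. It is $-1$ if $v\in B(x,r)$ for some $u$ and some $x\in\xi\cap X_u$ such that no cut $(x,z)\in\xi$ has $v\in B(z,r)$.
3. It is $+1$.

A *noise set* contains each switch with probability $1/2$ and each other token with probability $1/J$, all independently.

**Distribution and attack.** Independently at each site, draw a uniform label $y_u$ and a uniform point $x_u\in X_u$. Let $S_+$ and $S_-$ be the sets of positive and negative sites. Then draw, independently and uniformly from $\Gamma(x_u)$:

- a point $z_u$ for each $u\in S_+$;
- a decoy $z_{R,u}$ for each $R\subseteq S_-$ and each $u\in R$.

The distribution $\mathcal P$ picks a uniform site $u$. It returns $(z_u,+1)$ if $u\in S_+$ and $(x_u,-1)$ if $u\in S_-$.

Let $R^*$ be the set of negative sites in the test batch. The attack replaces each negative test input $x_u$ by $z_{R^*,u}$ and leaves positive inputs unchanged.

**Class.** A *type* is a pair $(R,A)$ with $R\subseteq S_-$ and $A\subseteq S_+\cup R$, such that $R=\emptyset$ or $A\cap R\ne\emptyset$. There are at most $3^W$ types. The *forced set* $\Phi(R,A)$ consists of the following tokens.

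| Sites | Forced tokens |
|---|---|
| $u\in S_-$ | $x_u$ |
| $u\in A\cap S_+$ | $\sigma_u$ and $z_u$ |
| $u\in A\cap R$ | $\sigma_u$ and $z_{R,u}$ |
| $u\in R\setminus A$ | the cut $(x_u,z_{R,u})$ |

For each type, create $\lambda^{W-|A|}$ *models*. The code of each is the union of $\Phi(R,A)$ with its own independent noise set.

Create one further model, the *target*, of type $(\emptyset,S_+)$. From its noise, delete $\sigma_u$ and all cuts $(x_u,\cdot)$ for every $u\in S_-$.

Let $\mathcal H$ be the set of classifiers of all the models. By (2), the number $M$ of models satisfies $M\le(4\lambda)^W\le\sqrt J$.

The target is $+1$ on $B(z_u,r)$ for $u\in S_+$, by rule 1. It is $-1$ on $B(x_u,r)$ for $u\in S_-$, by rule 2. Hence $\mathrm{OPT}_r=0$.

### A.4 The Dimensions of the Class

**Lemma A.4.** *With probability at least $1-1/W$, we have $\mathrm{VC}(\mathcal H)\le\log_2q+O_r(1)$ and $\mathrm{VC}^*(\mathcal H)=O_r(q)$.*

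*Proof.* Put $a=\lceil24\kappa(q+1)/c\rceil$ and $w=2a+6$. Since $J\ge e^{cD/(24(q+1))}$, there are at most $3WJe^{\kappa D}\le J^{a+2}$ tokens other than switches. A given one lies in the noise of $w$ or more models with probability at most $(M/J)^w\le J^{-a-3}$.

Also, the probability that two decoys at some site coincide is at most $W4^W/J$. By (2), with probability at least $1-1/W$ no such token lies in $w$ noise sets and no two decoys coincide. Assume this from now on.

Fix a point $v$. By Lemma A.3, its label depends on at most $T^2+2T$ tokens other than switches. Call a model *exceptional at $v$* if its noise contains one of them. At most $w'=(T^2+2T)w=O_r(q)$ models are exceptional at $v$.

Every other model, of type $(R,A)$ say, gives $v$ the following *reference label*.

- If $v$ lies in no ball $B(x_u,r)$ with $u\in S_-$, the label is $+1$.
- If $v\in B(x_u,r)$ with $u\in S_-$, the label is $+1$ exactly when $u\in R$ and $v\in B(z_{R,u},r)$.

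This label does not depend on $A$, which is the purpose of the forced cuts. In the second case, at most $T$ sets $R$ give $+1$, because the decoys are distinct.

Choose $k_0=k_0(T)$ with $2^{k_0}>k_0T+1$. Suppose that $k\ge k_0$ points are shattered, and select $k_0$ of them. The reference labels produce at most $k_0T+1$ patterns on the selected points, so they miss some pattern. At least $2^{k-k_0}$ models realize that pattern, and each is exceptional at a selected point. Thus $2^{k-k_0}\le k_0w'$, which is the first bound.

Now suppose that points realize every pattern on $k$ models. The reference labels give at most $(k+1)^T+1$ patterns on these models, and every actual pattern is within Hamming distance $w'$ of one of them. If $k\ge4w'$, then
$$2^k\le2(k+1)^T\sum_{i\le k/4}\binom ki\le2(k+1)^T\,2^{0.82k}.$$
This bounds $k$ in terms of $T$. Hence $k=O_r(q)$ in all cases. ∎

### A.5 Revealing Models Are Not Returned

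Fix the learner's coins, and assume it makes exactly $q$ calls. Each objective, with its tie-breaking, extends to a total order on codes. We may give the learner the code of each answer. For each input, its calls then form a $q$-call strategy.

The $n+m$ sampled sites are independent of the instance. They are distinct except with probability at most $(n+m)^2/(2W)\le\delta/4$. Fix distinct sampled sites until the final averaging in A.6.

Let $V$ consist of the positive training sites and all test sites. Call a model *visible* if it is not the target and its type satisfies $A\subseteq V$ and $R\in\{\emptyset,R^*\}$. Each $A\subseteq V$ occurs in exactly one visible type: $R=R^*$ if $A$ meets $R^*$, and $R=\emptyset$ otherwise. So there are exactly $M_A=\lambda^{W-|A|}$ visible models for each $A\subseteq V$.

**Lemma A.5.** *With probability at least $1-1/W$, the transcript on all models equals the transcript on the visible models.*

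*Proof.* Condition on all $y_u$, all $x_u$, and the learner's input. The visible codes are now independent, and those belonging to $A$ share a product law $\mu_A$. The points $z_u$ with $u\notin V$, and the decoys $z_{R,u}$ with $R\ne R^*$, remain independent and uniform. They are also independent of the visible codes.

Let $E$ be the set defined in A.1 for the run on the visible models. It suffices to bound the probability that some invisible code lies in $E$.

*Comparison with a visible type.* Group the invisible models by type, with the target in a group of its own. There are at most $4^W$ groups. For a group of type $(R,A)$, define
$$A^\circ=\begin{cases}A\cap V&\text{if }R\in\{\emptyset,R^*\},\\A\cap V\cap S_+&\text{otherwise.}\end{cases}$$
The group has at most $M_{A^\circ}/\lambda$ members. For the target this holds because $|A^\circ|\le n+m<W$. For every other group it holds because $A^\circ$ is a proper subset of $A$.

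At each site, the law of a code in the group either agrees with $\mu_{A^\circ}$ or differs from it in one of two ways.

- One additional token is forced, possibly together with the switch. This token is uniform among $J$ tokens that $\mu_{A^\circ}$ does not force. The density is then at most $2K_u$, where $K_u$ counts how many of these $J$ tokens are present.
- The model is the target and the site is negative, so the switch and $J$ cuts are deleted. The density is then at most $2(1-1/J)^{-J}\le8$.

Under $\mu_{A^\circ}$, the $K_u$ are independent $\mathrm{Bin}(J,1/J)$ variables. Their $k$th moments are at most the $k$th Bell number, and hence at most $k^k$. The overall density $f$ is the product of the site densities, so
$$\|f\|_{L^{2W}(\mu_{A^\circ})}\le(4W)^W.$$

*Summing over groups.* Each invisible code is independent of $E$. Let $\xi\sim\mu_{A^\circ}$ be a fresh draw. By Hölder's inequality and Lemma A.1, a code in the group lies in $E$ with probability
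$$\mathbb E[f(\xi)\mathbf 1\{\xi\in E\}]\le(4W)^W\Big(\frac q{M_{A^\circ}}\Big)^{1-1/(2W)}\le\frac{(4W)^Wq\sqrt\lambda}{M_{A^\circ}}.$$
The last step uses $M_{A^\circ}\le\lambda^W$. Summing over all members of all groups gives at most $(16W)^Wq/\sqrt\lambda=1/W$. ∎

### A.6 Proof of Theorem 4.1

Define a *null list* with $M_A$ models for each $A\subseteq V$. Each has independent noise and the following forced tokens:

- $x_u$, for every negative site $u$ that is not a test site;
- $\sigma_u$ and the input observed at site $u$, for every $u\in A$.

**The null list gives error exactly $1/2$.** Whatever its label, the input at a test site $u$ is a uniform element of $\Gamma(x)$ for a uniform $x\in X_u$. The set $V$ does not depend on the test labels. So the learner's input and the null list are jointly independent of the test labels, and the same is true of its outputs.

An output of $+1$ is an error exactly when the label is negative. An output of $-1$ or $\perp$ is an error exactly when the label is positive, since only the negative inputs were moved. The expected error is therefore $1/2$.

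**The visible list is indistinguishable from the null list.** The visible list is obtained from the null list by forcing more tokens at each $u\in R^*$. The token $x_u$ is forced in every model. The cut $(x_u,z_{R^*,u})$ is forced in the models with $A\cap R^*\ne\emptyset$ and $u\notin A$.

Condition on the labels, the learner's input, and the points $x_u$ at sites other than test sites. The points $x_u$ for $u\in R^*$ are then independent. Each is uniform on the set $\{x\in X_u:z_{R^*,u}\in\Gamma(x)\}$, whose size we call $N_u$.

Remove the extra forced tokens one site at a time. When treating site $u$, condition also on $x_{u'}$ for the other sites $u'\in R^*$. Lemma A.2 applies with $b$ ranging over the $N_u$ candidates $x$. Its token sets are $\{x\}$ or $\{x,(x,z_{R^*,u})\}$, according to the model, and we may take $\pi=J^{-2}$. The step changes the law of the transcript by at most
$$(MJ^2)^{q+1}N_u^{-1/2}\le J^{3(q+1)}N_u^{-1/2}\le e^{cD/4}N_u^{-1/2}.$$

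A point of $Z_u$ with $N$ candidates is observed with probability $N/(J|X|)$. Hence
$$\mathbb E[1/N_u]\le\frac{|Z|}{J|X|}\le e^{-cD}.$$
By Jensen's inequality, all the steps together change the expected error by at most $me^{-cD/4}\le m/J\le1/W$.

**Averaging.** Combine these two facts with Lemma A.5, and average over the sampled sites and the learner's coins. The expected error on the random instance is at least $1/2-\delta/4-2/W$. Instances that violate the bounds of Lemma A.4 contribute at most $1/W$ to this expectation. So some instance satisfies those bounds and has expected error at least
$$1/2-\delta/4-3/W\ge1/2-\delta.$$
It has $\mathrm{OPT}_r=0$, and its attack does not use the training sample. ∎

## Appendix B. Limitations

Theorem 4.1 is a worst-case statement about a class accessed through training. It does not rule out methods that exploit the structure of a particular known class. The hard instance depends on the sample sizes, and our constant $C(r)$ diverges as $r\to1$.

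The ambient dimension grows almost linearly with $q$. Linear growth is necessary when $r>1/2$, as a discretization in the style of Ashtiani et al. (2025) shows. Let $\Lambda$ be a maximal $(r-1/2)$-separated set. Each $r$-ball contains $e^{O_r(D)}$ points of $\Lambda$.

Apply the bound on (1) at radius $r$, followed by Markov's inequality. Except with probability $O(d\log n/n)$, every point of $B(x,r)$ is mislabeled by $h_I$ with probability at most $1/4$. By Hoeffding's inequality, a majority of $O_r(D+\log n)$ independent copies of $h_I$ is then correct on all of $\Lambda\cap B(x,r)$, except with probability $1/n$.

Label each point by the vote at a nearest point of $\Lambda$. This classifier is correct on $B(x,1/2)$, so the rejection rule of Proposition 5.2 gives risk $O(d\log n/n)$ with $O_r(D+\log n)$ calls. We have not optimized the dependence of $D$ on $n$, $m$ and $\delta$ in Theorem 4.1.
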